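# A Midpoint Proof of Localization for the Star Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vijaykumar (2021) showed that an offset Rademacher process controls the excess risk of Audibert's star estimator in an arbitrary class, provided the loss is bounded and exp-concave, or Lipschitz and uniformly convex. We give a short, self-contained proof of this theorem. The original geometric argument is replaced by one algebraic identity involving a midpoint. Symmetrization and contraction reduce to two comparisons for a single observation. Both bounds are recovered for every increasing convex test function, with the same offsets and with the multiplier 4 improved to 3.

## 1 Introduction

A basic problem in statistical learning is to explain how curvature of the loss produces fast rates when the model is not convex. In a convex class, first-order optimality forces every competitor of the empirical risk minimizer to pay for its distance from that minimizer. This payment becomes the negative term in the offset Rademacher complexity of Liang et al. (2015).

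Vijaykumar (2021) proved that the star algorithm of Audibert (2007) enforces a comparable payment in every class, under a general curvature condition. The main theorem of that paper, stated in its Section 4, turns this into excess risk bounds for exp-concave and uniformly convex losses. We reprove it as Theorem 7, using only elementary convexity. Our contributions are the following.

1. We derive the margin inequality for the star algorithm from an identity (Proposition 2). The proof has no cones, level sets, tangent lines or cases. It also applies observation by observation, so no metric on the sample has to be constructed.
2. We pass to the Rademacher process by one short lemma about a single observation (Lemma 4), without a ghost sample.
3. We deduce both parts of the theorem, with a smaller multiplier. We also obtain the general offset bound that precedes it in the original paper (Proposition 5).

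Sections 2–4 contain the entire proof. Section 5 illustrates its use.

### 1.1 Relation to Prior Work

Liang et al. (2015) proved the margin inequality for the square loss, with constant $1/18$, by studying a cone tangent to a ball. Vijaykumar (2021) extended the cone argument to general sublevel sets. There, a case analysis in a plane produces a path of at most three segments from the estimator to its competitor. This is the only earlier proof of the general inequality that we know, and recent applications invoke it (Aradillas Fernandez et al., 2026). We keep Vijaykumar's idea of applying the triangle inequality along three segments, but use a different, explicit path. The curvature condition and Lemma 6 also come from that paper; our proof of the lemma condenses the original one.

Gaining curvature at a midpoint is a familiar device in aggregation (Lecué and Mendelson, 2009; van der Hoeven et al., 2023). Closest to our use is Kanade et al. (2022), who verify an offset condition for a midpoint estimator. That estimator is a different procedure, with a preselection step that depends on the confidence level. Here the midpoint appears only in the analysis.

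On the probabilistic side, Lemma 4(a) is a form of the usual symmetrization inequality. Lemma 4(b) is the one-coordinate step of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12; see also Meir and Zhang, 2003). We prove it by the two-point case of the classical weak majorization inequality. Puchkin and Zhivotovskiy (2023) give a related offset comparison for empirical risk minimization in convex classes.

## 2 Margin inequalities

Let $\varphi$ be a differentiable convex function on a convex set $C$, with Bregman divergence
$$D(x,x')=\varphi(x)-\varphi(x')-\langle\nabla\varphi(x'),x-x'\rangle .$$

**Definition 1.** Let $d$ be a pseudo-metric on $C$, and let $\mu:[0,\infty)\to[0,\infty)$ be a convex increasing function vanishing at $0$. We call $\varphi$ *$(\mu,d)$-convex* if $D(x,x')\ge\mu(d(x,x'))$ for all $x,x'\in C$.

The case $\mu(r)=\alpha r^p$ and $d(x,x')=|x-x'|$, with $\alpha>0$ and $p>1$, is *$p$-uniform convexity with modulus $\alpha$*.

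If $\varphi$ is $(\mu,d)$-convex, Jensen's inequality for $\mu$ and the triangle inequality for $d$ show that any four points satisfy
$$D(x,w)+D(\hat x,w)+D(\hat x,\tilde x)\ \ge\ 3\mu\big(\tfrac13 d(x,\tilde x)\big).\tag{1}$$

### 2.1 The star algorithm

Given $S\subset C$, the star algorithm first chooses a minimizer $\hat x$ of $\varphi$ over $S$. It then returns a minimizer $\tilde x$ of $\varphi$ over
$$\operatorname{star}(\hat x,S)=\{\lambda\hat x+(1-\lambda)s:\ s\in S,\ \lambda\in[0,1]\}.$$

**Proposition 2.** *For $x\in S$ and $w=(x+\hat x)/2$,*
$$3\big(\varphi(x)-\varphi(\tilde x)\big)\ \ge\ D(x,w)+D(\hat x,w)+D(\hat x,\tilde x).\tag{2}$$
*In particular, if $\varphi$ is $(\mu,d)$-convex, then $\varphi(x)-\varphi(\tilde x)\ge\mu\big(\frac13d(x,\tilde x)\big)$.*

*Proof.* The two gradient terms at $w$ cancel, so the left side of (2) minus the right side equals
$$2\big[\varphi(x)-\varphi(\hat x)\big]+2\big[\varphi(w)-\varphi(\tilde x)\big]+\langle\nabla\varphi(\tilde x),\hat x-\tilde x\rangle .$$
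The first term is nonnegative because $x\in S$. The second is nonnegative because $w\in\operatorname{star}(\hat x,S)$. The third is nonnegative because the segment from $\tilde x$ to $\hat x$ lies in $\operatorname{star}(\hat x,S)$, where $\tilde x$ is a minimizer. This proves (2), and (1) gives the last claim. ∎

**Example 3 (Sharpness).** The factor $\frac13$ cannot be increased. Take $\varphi(x)=|x|^2$ in the complex plane and $S=\{e^{-2i\theta},1,e^{2i\theta}\}$, with $\theta>0$ small. The algorithm may choose $\hat x=1$ and $\tilde x=e^{-i\theta}\cos\theta$. For $x=e^{2i\theta}$,
$$\frac{\varphi(x)-\varphi(\tilde x)}{|x-\tilde x|^2}=\frac1{9-8\sin^2\theta}\ \longrightarrow\ \frac19\qquad(\theta\to0).$$

## 3 From margins to offset processes

### 3.1 Setting and notation

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $Z=(X,Y)$. Let $\varepsilon,\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of these variables. We write $\mathbb E_n$ for the average over the pairs $(Z_i,\varepsilon_i)$.

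The class $\mathcal F$ consists of predictors with values in an interval $I$, and
$$\mathcal F'=\{\lambda f+(1-\lambda)f':\ f,f'\in\mathcal F,\ \lambda\in[0,1]\}.$$
The loss $\psi(\cdot,y)$ is convex and differentiable on $I$. All hypotheses on the loss refer to this function on $I$, for every $y$. In particular, the pseudo-metric $d=d_y$ may depend on $y$.

We abbreviate $f_i=f(X_i)$, $\psi(f)=\psi(f(X),Y)$ and $\psi_i(f)=\psi(f_i,Y_i)$. The risk, assumed finite on $\mathcal F'$, and the excess risk are
$$R(f)=\mathbb E\psi(f),\qquad \mathcal E(f)=R(f)-\inf_{g\in\mathcal F}R(g).$$

The *star estimator* $\tilde f\in\mathcal F'$ is the output of the star algorithm for $\mathbb E_n\psi$ over $\mathcal F$. As usual, we assume that the two empirical minimizers exist, and that the estimator and the suprema below are measurable. Throughout, $\Psi:\mathbb R\to\mathbb R$ is an arbitrary increasing convex function, extended by $\Psi(\infty)=\sup\Psi$.

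### 3.2 The empirical margin

Suppose that $\psi$ is $(\mu,d)$-convex, and fix $g\in\mathcal F$. For $f\in\mathcal F'$, define the following functions of $Z$:
$$h_f=\psi(f)-\psi(g),\qquad q_f=\mu\big(\tfrac13d_Y(f(X),g(X))\big),\qquad k_f=2h_f+q_f .$$
All three vanish at $f=g$.

The Bregman divergence of the empirical risk is the average of the divergences of its $n$ summands. Apply (2) to the empirical risk with $x=g$, and then apply (1) to each summand. This gives $-\mathbb E_nh_{\tilde f}\ge\mathbb E_nq_{\tilde f}$, and hence
$$R(\tilde f)-R(g)\ \le\ \sup_{f\in\mathcal F'}\mathbb E_n\big[\mathbb Eh_f-h_f-q_f\big].\tag{3}$$

### 3.3 The offset process

We replace the summands of (3) one at a time. Let $U=(U_f)$ and $V=(V_f)$ be families of functions of $(Z,\varepsilon)$, indexed by $\mathcal F'$ and vanishing at $f=g$. Write $U\preceq V$ if $\mathbb E\Phi(U)\le\mathbb E\Phi(V)$ for every functional of the form
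$$\Phi(v)=\Psi\Big(\sup_{f\in\mathcal F'}\{a_f+v_f\}\Big),\qquad a_f\in\mathbb R .$$
These functionals are convex. The expectations exist in $(-\infty,\infty]$, since the integrands are at least $\Psi(a_g)$. Moreover,
$$U\preceq V\quad\Longrightarrow\quad\mathbb E\Psi\Big(\sup_f\mathbb E_nU_f\Big)\le\mathbb E\Psi\Big(\sup_f\mathbb E_nV_f\Big).\tag{4}$$
Indeed, change the $i$th summand from $U$ to $V$ for $i=1,\dots,n$ in turn. Conditionally on the other pairs $(Z_j,\varepsilon_j)$, the other summands add up to a fixed family $(a_f)$, and the factor $1/n$ can be absorbed into $\Psi$.

**Lemma 4.**

*(a) We have $\mathbb Eh-h-q\preceq\varepsilon k-q$.*

*(b) Let $(u_f)$ be functions of $Z$ with $u_g=0$ and $|k_f-k_{f'}|\le|u_f-u_{f'}|$ for all $f,f'\in\mathcal F'$. Then $\varepsilon k-q\preceq\varepsilon u-q$.*

*Proof.* (a) The family $\varepsilon k-q$ equals $2h$ when $\varepsilon=1$, and $-2h-2q$ when $\varepsilon=-1$. By convexity of $\Phi$ and then Jensen's inequality,
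$$\mathbb E\Phi(\mathbb Eh-h-q)\le\tfrac12\Phi(2\mathbb Eh)+\tfrac12\mathbb E\Phi(-2h-2q)\le\mathbb E\Phi(\varepsilon k-q).$$

(b) Condition on $Z$ and absorb $-q$ into $a$. Let $s_1\ge s_2$ be the two numbers $\sup_f\{a_f\pm k_f\}$, and define $t_1\ge t_2$ in the same way from $u$. We must show that $\Psi(s_1)+\Psi(s_2)\le\Psi(t_1)+\Psi(t_2)$. We may assume $t_1<\infty$, since otherwise the right side is infinite or $\Psi$ is constant. Now
$$s_1=\sup_f\{a_f+|k_f|\},\qquad s_1+s_2=\sup_{f,f'}\{a_f+a_{f'}+|k_f-k_{f'}|\},$$
and likewise for $t$ and $u$. The hypothesis with $f'=g$ gives $|k_f|\le|u_f|$. Therefore $s_1\le t_1$ and $s_1+s_2\le t_1+t_2$. Putting $\delta=t_1-s_1\ge0$, we have $t_2\ge s_2-\delta$. Since $\Psi$ is increasing and convex,
$$\Psi(s_2)-\Psi(t_2)\le\Psi(s_2)-\Psi(s_2-\delta)\le\Psi(s_1+\delta)-\Psi(s_1)=\Psi(t_1)-\Psi(s_1).\qquad∎$$

Part (a) already yields the general offset bound of Vijaykumar (2021, Section 3.3).

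**Proposition 5.** *If $\psi$ is $(\mu,d)$-convex and $f^*$ minimizes $R$ over $\mathcal F$, then*
$$\mathbb E\Psi(\mathcal E(\tilde f))\le\mathbb E\Psi\left(\sup_{f\in\mathcal F'}\frac1n\sum_{i=1}^n\Big[2\varepsilon_i\big(\psi_i(f^*)-\psi_i(f)\big)-(1+\varepsilon_i)\,\mu\big(\tfrac13d_{Y_i}(f_i,f^*_i)\big)\Big]\right).$$

*Proof.* Take $g=f^*$ in (3), apply Lemma 4(a) and (4), and replace each $\varepsilon_i$ by $-\varepsilon_i$. ∎

## 4 Exp-concave and uniformly convex localization

A function $\varphi$ is *$\eta$-exp-concave*, for $\eta>0$, if $e^{-\eta\varphi}$ is concave. When it is also bounded, it satisfies Definition 1 with $d(x,x')=|\varphi(x)-\varphi(x')|$.

**Lemma 6.** *Let $\varphi:I\to[0,m]$ be differentiable and $\eta$-exp-concave, and put $M=2m\vee(4/\eta)$. Then $D(x,x')\ge(\varphi(x)-\varphi(x'))^2/M$.*

*Proof.* Put $z=\eta(\varphi(x)-\varphi(x'))$. The concave function $e^{-\eta\varphi}$ lies below its tangent at $x'$, which says that $e^{-z}\le1-\eta\varphi'(x')(x-x')$. Hence
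$$\eta D(x,x')\ \ge\ e^{-z}-1+z\ \ge\ \frac{z^2}{2+|z|}\ \ge\ \frac{z^2}{\eta M}.$$
For $z\le0$, the middle inequality follows from $e^{-z}\ge1-z+z^2/2$. For $z\ge0$, it rearranges to $e^{-z}\ge(2-z)/(2+z)$, that is, to $\tanh(z/2)\le z/2$. The last inequality uses $2+|z|\le2+\eta m\le\eta M$. ∎

We can now prove the main result. The theorem of Vijaykumar (2021) is the case $K=4$.

**Theorem 7.** *Let $\tilde f$ be the star estimator in an arbitrary class $\mathcal F$, let $\Psi$ be increasing and convex, and let $K\ge3$.*

*(i) If $\psi$ is $\eta$-exp-concave with values in $[0,m]$, then*
$$\mathbb E\Psi(\mathcal E(\tilde f))\le\mathbb E\Psi\left(\sup_{f,g\in\mathcal F'}\frac1n\sum_{i=1}^n\left[K\varepsilon_i\big(\psi_i(f)-\psi_i(g)\big)-\frac{\eta\,(\psi_i(f)-\psi_i(g))^2}{18m\eta\vee36}\right]\right).$$

*(ii) If $\psi$ is $L$-Lipschitz and $p$-uniformly convex with modulus $\alpha$, then*
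$$\mathbb E\Psi(\mathcal E(\tilde f))\le\mathbb E\Psi\left(\sup_{f,g\in\mathcal F'}\frac1n\sum_{i=1}^n\left[KL\,\varepsilon_i(f_i-g_i)-\frac{\alpha|f_i-g_i|^p}{3^p}\right]\right).$$

*Proof.* Fix $g\in\mathcal F$. By (3), (4) and Lemma 4,
$$\mathbb E\Psi\big(R(\tilde f)-R(g)\big)\le\mathbb E\Psi\Big(\sup_{f\in\mathcal F'}\mathbb E_n[\varepsilon u_f-q_f]\Big)\tag{5}$$
whenever $u_g=0$ and the increments of $u$ dominate those of $2h+q$ in absolute value. It remains to choose $u$.

In case (i), Lemma 6 lets us take $q_f=h_f^2/(9M)$, where $9M=(18m\eta\vee36)/\eta$. Since $|h_f|\le m$,
$$|q_f-q_{f'}|\le\frac{2m}{9M}|h_f-h_{f'}|\le|h_f-h_{f'}|.$$
Thus (5) holds with $u_f=Kh_f$.

In case (ii), $q_f=\alpha|f(X)-g(X)|^p/3^p$. For $x,x'\in I$ we have $\alpha|x-x'|^p\le D(x,x')\le2L|x-x'|$. Hence $I$ has finite length $\ell$, with $\alpha\ell^{p-1}\le2L$. On $[0,\ell]$, the slope of $r\mapsto\alpha r^p/3^p$ is therefore at most $2pL/3^p\le L$. So both $|q_f-q_{f'}|$ and $|h_f-h_{f'}|$ are at most $L|f(X)-f'(X)|$, and (5) holds with $u_f=KL(f(X)-g(X))$.

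Finally, enlarge the supremum in (5) to all pairs $f,g\in\mathcal F'$, and let $R(g)$ decrease to $\inf_{\mathcal F}R$ on the left. Risk differences are bounded in both cases, so bounded convergence completes the proof. ∎

**Remark 8.** Differentiability is only a convenience. One may define $D$ using the one-sided directional derivative of $\varphi$ at $x'$ along $x-x'$. The two derivative terms at $w$ then have a nonnegative sum, which preserves (2), and the other steps are unchanged.

## 5 Application to entropy bounds

Taking $\Psi$ to be an exponential turns (5) into a tail bound. Let $H(s)$ be the supremum, over probability measures $\nu$, of the logarithm of the $s$-covering number of $\{\psi(f):f\in\mathcal F'\}$ in $L^2(\nu)$. The following consequence is proved in Appendix A.

**Corollary 9.** *Let $\psi$ be $\eta$-exp-concave with values in $[0,m]$, and let $M=2m\vee(4/\eta)$. For every $z\ge0$, with probability at least $1-e^{-z}$,*
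$$\mathcal E(\tilde f)\le\inf_{0<\tau\le\gamma}\left\{12\tau+\frac{36}{\sqrt n}\int_\tau^\gamma\sqrt{H(s)}\,ds+\frac{41M\,(H(\gamma)+z)}n+\frac{9\gamma(4+z)}{\sqrt n}\right\}.$$

This is the chaining bound of Vijaykumar (2021, Section 5) up to universal constants; our numerical coefficients are larger than those printed there. Its proof needs neither a concentration inequality for Rademacher suprema nor a lemma transferring tail bounds.

## Appendix A: Proof of Corollary 9

We use Dudley's chaining and retain the offset only at the coarsest scale, as in Liang et al. (2015). Fix $g\in\mathcal F$ and $0<\tau\le\gamma$ for which the bound is finite, and condition on the data. Write $\langle\varepsilon,v\rangle=\mathbb E_n[\varepsilon v]$ and $\|v\|^2=\mathbb E_nv^2$. Since $\cosh t\le e^{t^2/2}$,
$$\mathbb E_\varepsilon e^{\lambda\langle\varepsilon,v\rangle}\le e^{\lambda^2\|v\|^2/(2n)}.\tag{6}$$
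Say that a random variable $W$ has *parameters* $(a,b)$, with $b>0$, if $\mathbb E_\varepsilon e^{(W-a)/b}\le1$. By Hölder's inequality, parameters add when random variables are added.

Put $\gamma_j=2^{-j}\gamma$ and $H_j=H(\gamma_j)$. Let $J\ge-1$ be the largest integer with $\gamma_J\ge2\tau$, so that $\gamma_J<4\tau$. The set $T=\{h_f:f\in\mathcal F'\}$ is a translate of the loss class. For $0\le j\le J\vee0$, it therefore admits a map $\pi_j$ with at most $e^{H_j}$ values and $\|h-\pi_jh\|\le\gamma_j$. Set
$$\pi_{-1}h=\big(1-\gamma/\|\pi_0h\|\big)_+\,\pi_0h,$$
interpreted as $0$ when $\|\pi_0h\|=0$. Then $\|\pi_{-1}h\|\le\|h\|$ and $\|h-\pi_{-1}h\|\le\gamma_{-1}$. Telescoping gives
$$\sup_{h\in T}\Big\{3\langle\varepsilon,h\rangle-\frac{\|h\|^2}{9M}\Big\}\le12\tau+\max_{v\in\pi_{-1}T}\Big\{3\langle\varepsilon,v\rangle-\frac{\|v\|^2}{9M}\Big\}+\sum_{j=0}^J\max_{h\in T}3\langle\varepsilon,\pi_jh-\pi_{j-1}h\rangle.\tag{7}$$

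Bound the exponential of each maximum by a sum, and apply (6). Since $41\ge81/2$, the first maximum has parameters $(41MH(\gamma)/n,\ 41M/n)$. The $j$th term of the sum is a maximum over at most $e^{2H_j}$ vectors, each of norm at most $3\gamma_j$. With $\sigma_j=9\gamma_j/\sqrt n$, it has parameters
$$\Big(2\sigma_j\sqrt{H_j+1},\ \ \frac{\sigma_j}{2\sqrt{H_j+1}}\Big).$$
We have $\sum_{j=0}^J\gamma_j\le2\gamma$. Because $H$ is nonincreasing and $\gamma_{J+1}\ge\tau$, we also have $\sum_{j=0}^J\gamma_j\sqrt{H_j}\le2\int_\tau^\gamma\sqrt{H(s)}\,ds$. The left side of (7) thus has the deterministic parameters
$$a=12\tau+\frac{41MH(\gamma)}n+\frac{36}{\sqrt n}\Big(\gamma+\int_\tau^\gamma\sqrt{H(s)}\,ds\Big),\qquad b=\frac{41M}n+\frac{9\gamma}{\sqrt n}.$$

Apply (5) with $u_f=3h_f$ and $\Psi(t)=e^{(t-a)/b}$, and let $R(g)$ decrease to $\inf_{\mathcal F}R$. This gives $\mathbb Ee^{(\mathcal E(\tilde f)-a)/b}\le1$, so Markov's inequality yields $\mathbb P(\mathcal E(\tilde f)>a+bz)\le e^{-z}$. The thresholds $a+bz$ are deterministic, so we may pass to their infimum over $(\tau,\gamma)$ along a nonincreasing sequence. ∎
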